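\documentclass[journal,10pt,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,booktabs}
\usepackage{array,tabularx}
\usepackage[hidelinks]{hyperref}
\newcommand{\empavg}[1]{\mathbb E_N\!\left[#1\right]}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\begin{document}
\title{A Short Proof of Local Convergence for Hierarchical and Distributed Moment Control of Robot Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Chen and Garcia de Marina that hierarchical moment control of a swarm converges locally exponentially near a regular target, for any positive gains. The proof places each error under its own exponential envelope and shows that no error can be the first to reach its envelope. This test does not depend on how fast each error evolves. Consequently, the two estimators of the distributed implementation become two more levels of the hierarchy, and the distributed theorem follows from the same elementary lemma, without a slow--fast Lyapunov construction. As in the original, that theorem assumes a fixed connected undirected graph, fast estimators with zero-sum initial states and small initial errors, and distinct positive reference covariance eigenvalues with a shared smooth principal frame. The condition on the ratio of the two estimator time scales turns out to be unnecessary. For the centralized hierarchy, the proof gives every decay rate below an explicit bound that cannot be raised. The local convergence results for the joint controller follow as corollaries.
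\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, formation control, moment control, distributed estimation, comparison arguments.
\end{IEEEkeywords}

\section{Introduction}\label{sec:introduction}
\IEEEPARstart{S}{patial} moments describe the shape of a swarm without saying which agent goes where.
Chen and Garcia de Marina \cite{source} regulate them through any finite order with a hierarchy of projected gradient fields.
Their main result is that the moment errors obey a lower triangular system \cite[Thm.~2]{source} and, near a regular target, decay exponentially for all positive gains \cite[Thm.~4]{source}.
They also show that local convergence survives when the moments are supplied by sufficiently fast consensus estimators \cite[Thm.~10]{source}.
To our knowledge, theirs are the only proofs of these statements.
The proofs build four quadratic energies in succession, and we ask whether the triangular structure can do that work directly.

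\begin{table*}[t]
\caption{Comparison of the two convergence proofs}
\label{tab:comparison}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.15}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.22\textwidth} *{2}{>{\raggedright\arraybackslash}X}@{}}
\toprule
Step & Proof in \cite{source} & Present proof \\
\midrule
Triangular structure & Freezing lemma and entrywise product rule & Chain rule and a degree count \\
Coupling between orders & Weighted energy, Young's inequality, backward recursion for the weights & One inequality at a first contact time (Lemma~\ref{lem:decay}) \\
Coupling between estimators & Fast energy with a further weight, Young's inequality & Same lemma \\
Coupling of estimation and motion & Slow and composite energies, Young's inequality & Same lemma \\
Staying near the target & Path-length argument in each theorem & Path-length argument once, inside the lemma \\
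\addlinespace
Centralized rate obtained & At most $\alpha_*/4$, with $\alpha_*$ in \eqref{eq:rate} & Every rate below $\alpha_*$ \\
Small estimator time scales & Fixed ratio $\varepsilon_z/\varepsilon_M\le1$ & Any ratio, with uniform constants \\
\bottomrule
\end{tabularx}
\end{table*}

Control of first and second moments goes back to Belta and Kumar \cite{belta}, and Yang et al.\ \cite{yang} combine it with consensus estimation.
The second-order layer of the hierarchy is the dispersion controller of \cite{dispersion}.
Triangular error dynamics also arise in prioritized inverse kinematics, where each task acts in the null space of those above it.
Antonelli \cite{antonelli} gives Lyapunov-based gain conditions in that setting, and An and Lee \cite{anlee} obtain task convergence results for arbitrary positive gains.

Interconnected systems can also be studied one component at a time, as with vector Lyapunov functions \cite{bellman}.
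Small-gain theory takes the maximum of rescaled subsystem functions, a construction of Jiang et al.\ \cite{jiang} extended to networks by Dashkovskiy et al.\ \cite{dashkovskiy}.
Fast subsystems are more often handled by composite Lyapunov functions \cite[Ch.~11]{khalil}.
Stability with several small parameters is tied to $D$-stability by Khalil and Kokotovi\'c \cite{khalilkokotovic} and, for arbitrary ratios, by Abed \cite{abed}.
In distributed optimization, Ren et al.\ \cite{ren} approach the rate of the ideal dynamics through time-scale separation.

A convergence proof for the moment hierarchy meets three difficulties.
First, each correction disturbs all higher orders, and no gain may be assumed small.
Second, motion feeds back into the estimation errors, so the distributed closed loop is not triangular.
Third, the targets are generally not isolated, so small errors alone do not keep the swarm where the controller is regular.

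This paper settles all three with one lemma (Table~\ref{tab:comparison}).
We list the errors in the order position estimate, moment estimate, dispersion, third moment, and so on, and give them exponential envelopes whose heights form a geometric progression.
When an error first touches its envelope, the earlier errors are too small to offset its decay.
Later errors act only on the estimators, and there they carry a small factor.
The contact is therefore impossible.

The lemma is an elementary case of the maximum construction of \cite{jiang,dashkovskiy}, followed by the path-length argument used in \cite{source}; we claim neither device as new.
The controllers, estimators, and error coordinates are those of \cite{source}.
Our contribution is the reduction of all the convergence theorems to this one step.
No result of the cited works is used in the proofs, which need only calculus, linear algebra, and the basic theory of ordinary differential equations.

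Section~\ref{sec:problem} fixes the setting and proves the lemma.
Sections~\ref{sec:general} and~\ref{sec:distributed} apply it to centralized and distributed control, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:problem}

\subsection{Notation}
There are $N$ agents in $\mathbb R^d$, and $\empavg{f(x)}\coloneqq N^{-1}\sum_if(x_i)$.
Arrays $v=[v_i]_{i=1}^N$ with one vector per agent carry the inner product $\langle v,h\rangle_N\coloneqq N^{-1}\sum_iv_i^\top h_i$.
The space $\operatorname{Sym}^m(\mathbb R^d)$ of symmetric tensors carries the Frobenius inner product, and tuples carry the sum of the inner products of their entries.
The norm $\|\cdot\|$ and the adjoint $\mathcal A^*$ of an operator $\mathcal A$ always refer to these inner products.
For $D\in\operatorname{Sym}^m(\mathbb R^d)$, the vector $D(x^{\otimes(m-1)})$ is the contraction of $D$ with $m-1$ copies of $x$; it equals $m^{-1}\nabla_x\langle D,x^{\otimes m}\rangle_F$.
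For moving points $x_i$ and a polynomial $f$, the chain rule reads
\begin{equation}\label{eq:chain}
 \frac{d}{dt}\empavg{f(x)}=\big\langle[\nabla f(x_i)]_{i=1}^N,\dot x\big\rangle_N.
\end{equation}

\subsection{Graph theory}
The Laplacian of a connected undirected graph with positive edge weights $a_{ij}$ acts on arrays by $(Lv)_i\coloneqq\sum_ja_{ij}(v_i-v_j)$.
It annihilates constant arrays and takes values in the zero-mean arrays.
On the latter, $\langle v,Lv\rangle_N\ge\ell\|v\|^2$, where $\ell>0$ is the algebraic connectivity.

\subsection{Control objective}
The agents obey $\dot p_i=u_i$. Put
\begin{equation*}
 p_c\coloneqq\empavg{p},\quad z_i\coloneqq p_i-p_c,\quad M_m\coloneqq\empavg{z^{\otimes m}},
\end{equation*}
and let $C\coloneqq M_2$ be the covariance.
Fix an order $K\ge3$ and a reference configuration $p^*$, whose statistics are starred, with $C^*\succ0$.
The swarm should approach the set $\mathcal F_K$ of configurations for which a single orthogonal matrix $Q$ gives $Q^{\otimes m}M_m=M_m^*$ for all $2\le m\le K$.

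\subsection{Decay of nearly triangular systems}
In the following lemma, $x$ stands for the configuration and $\xi$ for the estimation error.
For centralized control, $\xi$ is absent, $\tau_j=1$, and $\varepsilon=0$.

\begin{lem}[Geometric envelopes]\label{lem:decay}
Given an integer $n\ge0$ and numbers $b>0$ and $a>\alpha>0$, set
\begin{equation*}
 \Gamma\coloneqq1+\frac{2b}{a-\alpha},\quad
 c_0\coloneqq\sum_{j=0}^n\Gamma^j,\quad
 \varepsilon_0\coloneqq\frac{a-\alpha}{2bc_0}.
\end{equation*}
Consider an autonomous system with finite-dimensional state $(x,\xi)$ and vector-valued functions $y_0,\ldots,y_n$ of the state, all smooth near $B\coloneqq\{\|x-\bar x\|+\|\xi\|\le\rho\}$.
Write $\zeta_j\coloneqq\|y_j\|$ and $\zeta\coloneqq(\sum_j\zeta_j^2)^{1/2}$.
Suppose that, on $B$, we have $\|\dot x\|\le b\zeta$, $\|\xi\|\le\zeta$, and
\begin{equation}\label{eq:rows}
 \tau_j\dot\zeta_j\le-a\zeta_j+b\sum_{r<j}\zeta_r+b\varepsilon\zeta
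 \quad\text{wherever }\zeta_j>0,
\end{equation}
with constants $0<\tau_j\le1$ and $0\le\varepsilon\le\varepsilon_0$.
Then every solution starting in $B$ with
\begin{equation}\label{eq:start}
 \|x(0)-\bar x\|+c_0(1+b/\alpha)\,\zeta(0)<\rho
\end{equation}
exists and lies in $B$ for all $t\ge0$, $x(t)$ has a limit $x_\infty$, and
\begin{equation*}
 \zeta(t)\le c_0\mathrm e^{-\alpha t}\zeta(0),\quad
 \|x(t)-x_\infty\|\le\frac{bc_0}{\alpha}\mathrm e^{-\alpha t}\zeta(0).
\end{equation*}
\end{lem}
\begin{pf}
Take $\eta>\zeta(0)$, so that each $\zeta_j$ starts below the envelope $\beta_j(t)\coloneqq\eta\Gamma^j\mathrm e^{-\alpha t}$.
Suppose that some envelope is reached before the solution leaves $B$.
At the first such time, $\zeta_j=\beta_j$ for some $j$ and $\zeta_r\le\beta_r$ for all $r$.
Hence $\sum_{r<j}\zeta_r<\beta_j/(\Gamma-1)$ and $\zeta\le c_0\beta_j$, and \eqref{eq:rows} gives
\begin{equation*}
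 \tau_j\dot\zeta_j<\Big(-a+\frac{a-\alpha}2+\frac{a-\alpha}2\Big)\beta_j=-\alpha\beta_j.
\end{equation*}
As $\tau_j\le1$, it follows that $\dot\zeta_j<-\alpha\beta_j=\dot\beta_j$, which is impossible at a contact from below.
Summing the envelopes and letting $\eta\downarrow\zeta(0)$ proves the bound on $\zeta$ for as long as the solution stays in $B$.
On that interval, integrating $\|\dot x\|\le b\zeta$ yields
\begin{equation*}
 \|x(t)-x(s)\|\le(bc_0/\alpha)\,\mathrm e^{-\alpha s}\zeta(0),\quad s\le t.
\end{equation*}
With $s=0$, $\|\xi\|\le c_0\zeta(0)$, and \eqref{eq:start}, this keeps the solution off the boundary of the compact set $B$, so it exists for all time.
The same inequality shows that $x(t)$ is Cauchy and bounds its distance to the limit.
\end{pf}

Only one row of \eqref{eq:rows} is used at the contact time.
Rows with different speeds are never added, which is why no constant depends on the $\tau_j$.

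\section{Moment Control by Polynomial Projection}\label{sec:general}
This section recalls the centralized controllers of \cite{source}, derives their error dynamics, and applies Lemma~\ref{lem:decay}.

\subsection{Whitened coordinates and moment errors}
Write $C=V\Lambda V^\top$ with $V$ orthogonal and $\Lambda=\operatorname{diag}(\lambda)\succ0$, and likewise for $C^*$.
The frame $V$ is selected initially and, as shown below, can then be kept fixed.
Define $w_i$, $S_m$, and $E_m$ by
\begin{equation}\label{eq:white}
 \begin{gathered}
 p_i=p_c+V\Lambda^{1/2}w_i,\\
 S_m\coloneqq\empavg{w^{\otimes m}},\quad E_m\coloneqq S_m-S_m^*,
 \end{gathered}
\end{equation}
and let $E\coloneqq(E_3,\ldots,E_K)$.
Whitened configurations form the set $\mathcal W\coloneqq\{w:S_1=0,\ S_2=I_d\}$, and the targets form $\mathcal Z\coloneqq\{w\in\mathcal W:E=0\}$.
Since $M_m=(V\Lambda^{1/2})^{\otimes m}S_m$, the choice $Q=V^*V^\top$ shows that
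\begin{equation}\label{eq:target}
 \lambda=\lambda^*\text{ and }E=0\quad\Longrightarrow\quad p\in\mathcal F_K.
\end{equation}

\subsection{Projected gradient feedback}
Let $\mathcal P_r$ consist of the arrays $[h(w_i)]_{i=1}^N$ with $h:\mathbb R^d\to\mathbb R^d$ polynomial of degree at most $r$, and let $R_r$ be the orthogonal projector onto $\mathcal P_r^\perp$.
Let $q_r$ be the vector of monomials of degree at most $r$, and $Q_r$ the matrix with rows $q_r(w_i)^\top$.
Where $Q_r$ has full column rank, $R_r$ acts on each coordinate as $I_N-Q_r(Q_r^\top Q_r)^{-1}Q_r^\top$ and is smooth in $w$.
For $D\in\operatorname{Sym}^m(\mathbb R^d)$, put
\begin{equation*}
 \mathcal T_mD\coloneqq\big[D(w_i^{\otimes(m-1)})\big]_{i=1}^N\in\mathcal P_{m-1},
\end{equation*}
and for $m\ge3$ put $\mathcal A_m\coloneqq R_{m-2}\mathcal T_m$ and $\mathcal H_m\coloneqq\mathcal A_m^*\mathcal A_m$.
With gains $k_m>0$, the hierarchical controller is
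\begin{gather}
 v^{(m)}\coloneqq-k_m\mathcal A_mE_m,\quad v\coloneqq\sum_{m=3}^Kv^{(m)},\label{eq:hierarchy}\\
 u_i\coloneqq u^{(1)}-V(\Lambda-\Lambda^*)V^\top z_i+V\Lambda^{1/2}v_i.\label{eq:physical}
\end{gather}
Here $u^{(1)}=-k_c(p_c-p_c^*)$ with $k_c>0$ if a centroid is prescribed, and $u^{(1)}=0$ otherwise.
The order-$m$ correction is $u_i^{(m)}\coloneqq V\Lambda^{1/2}v_i^{(m)}$, $3\le m\le K$.

\begin{defn}[Regularity]
A configuration $w$ is regular if $Q_{m-2}$ has full column rank and $\mathcal H_m\succ0$ for all $3\le m\le K$. For such $w$, set
\begin{equation}\label{eq:rate}
 \alpha_*(w)\coloneqq\min_{3\le m\le K}mk_m\lambda_{\min}(\mathcal H_m(w))>0,
\end{equation}
where $\lambda_{\min}$ denotes the smallest eigenvalue.
\end{defn}

\subsection{Error dynamics}
The structure of the closed loop comes from \eqref{eq:chain} and the fact that differentiation lowers the degree of a polynomial.

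\begin{thm}[Triangular structure; Theorem 2 of \cite{source}]\label{thm:structure}
Let $Q_{m-2}$ have full column rank for $3\le m\le K$. Under \eqref{eq:hierarchy}--\eqref{eq:physical}:
\begin{itemize}
\item[(i)] the correction $u^{(m)}$ changes no moment of order less than $m$, the frame $V$ remains principal, and
\begin{equation}\label{eq:split}
 \dot p_c=u^{(1)},\quad\dot\lambda=-2\Lambda(\lambda-\lambda^*),\quad\dot w=v;
\end{equation}
\item[(ii)] with $\mathcal B_{mr}\coloneqq-mk_r\mathcal T_m^*\mathcal A_r$, which is smooth in $w$,
\begin{equation}\label{eq:cascade}
 \dot E_m=-mk_m\mathcal H_mE_m+\sum_{r=3}^{m-1}\mathcal B_{mr}E_r.
\end{equation}
\end{itemize}
\end{thm}
\begin{pf}
(i) By \eqref{eq:white}, sampling polynomials at $p$ or at $w$ gives the same spaces $\mathcal P_r$.
Multiplying all vectors of an array by one matrix maps $\mathcal P_r^\perp$ into itself, so $u^{(m)}\perp\mathcal P_{m-2}$.
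By \eqref{eq:chain}, $u^{(m)}$ thus contributes nothing to $\frac d{dt}\empavg{f(p)}$ when $\deg f<m$, and all moments of order less than $m$ are functions of these averages.
The first two terms of \eqref{eq:physical} therefore determine
\begin{equation*}
 \dot p_c=u^{(1)},\quad\dot C=-2V\Lambda(\Lambda-\Lambda^*)V^\top.
\end{equation*}
So $C$ stays diagonal in the frame $V$, and $\lambda$ obeys \eqref{eq:split}.
Differentiating \eqref{eq:white} now gives the right side of \eqref{eq:physical} with $\dot w_i$ in place of $v_i$, whence $\dot w=v$.

(ii) For $f(x)=\langle D,x^{\otimes m}\rangle_F$, \eqref{eq:chain} reads $\langle D,\dot S_m\rangle_F=m\langle\mathcal T_mD,\dot w\rangle_N$. Hence, for every $m\ge1$,
\begin{equation*}
 \dot S_m=m\mathcal T_m^*v=-m\sum_{r=3}^Kk_r(R_{r-2}\mathcal T_m)^*\mathcal A_rE_r.
\end{equation*}
The operator $R_{r-2}\mathcal T_m$ vanishes for $r>m$, because then $\mathcal P_{m-1}\subset\mathcal P_{r-2}$, and it equals $\mathcal A_m$ for $r=m$.
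\end{pf}

The computation in (ii) holds for $\dot w=v$ whether or not $w\in\mathcal W$.
Its cases $m=1,2$ show that $\mathcal W$ is invariant.

\subsection{Local convergence of hierarchical control}

\begin{thm}[Local convergence; Theorem 4 of \cite{source}]\label{thm:local}
Let $\bar w\in\mathcal Z$ be regular, let the gains be any positive numbers, and let $0<\alpha<\alpha_*(\bar w)$.
There are a neighborhood $U\subset\mathcal W$ of $\bar w$ and $c>0$ such that every solution of $\dot w=v$ starting in $U$ exists for all $t\ge0$, stays in a regular neighborhood of $\bar w$, and converges to some $w_\infty\in\mathcal Z$, with
\begin{equation}\label{eq:local}
 \|E(t)\|+\|w(t)-w_\infty\|\le c\,\mathrm e^{-\alpha t}\|E(0)\|.
\end{equation}
\end{thm}
\begin{pf}
Fix $a\in(\alpha,\alpha_*(\bar w))$.
On a small closed ball $B$ around $\bar w$, the rank conditions persist, $mk_m\mathcal H_m\succeq aI$, and $\mathcal A_m$ and $\mathcal B_{mr}$ are bounded.
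By \eqref{eq:hierarchy}, and by pairing \eqref{eq:cascade} with $E_m/\|E_m\|$ where $E_m\ne0$, there is $b>0$ with
\begin{equation*}
 \|\dot w\|\le b\|E\|,\quad
 \frac d{dt}\|E_m\|\le-a\|E_m\|+b\sum_{r=3}^{m-1}\|E_r\|.
\end{equation*}
Apply Lemma~\ref{lem:decay} to $x=w$ and $y_j=E_{j+3}$.
Since $E(\bar w)=0$, condition \eqref{eq:start} defines a neighborhood $U$ of $\bar w$ in $\mathcal W$.
The limit lies in $\mathcal Z$ because $\mathcal W$ is closed and invariant and $E\to0$.
\end{pf}

\begin{rem}[Physical coordinates]
By \eqref{eq:split}, each covariance eigenvalue solves a logistic equation and tends exponentially to its target from any positive value.
The centroid is constant or tends to $p_c^*$.
Thus $p(t)$ converges, and its limit is in $\mathcal F_K$ by \eqref{eq:target}.
\end{rem}

\begin{rem}[The rate bound cannot be raised]
Write \eqref{eq:cascade} as $\dot E=\mathcal M(w)E$ and abbreviate $\alpha_*=\alpha_*(\bar w)$.
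By triangularity, $\mathcal M(\bar w)D=-\alpha_*D$ for some $D\ne0$.
Follow the field $-\sum_mk_m\mathcal A_m(w)D_m$ from $\bar w$ for a time $s$.
The computation in Theorem~\ref{thm:structure}(ii) shows that the endpoint lies in $\mathcal W$ and has error $-\alpha_*sD+o(s)$.
As $s\to0$, the closed-loop solution from this point tends to $\bar w$ uniformly on bounded intervals, so $\|E(t)\|/\|E(0)\|\to\mathrm e^{-\alpha_*t}$.
Hence \eqref{eq:local} fails for every $\alpha>\alpha_*$.
\end{rem}

\subsection{Joint higher-moment control}
Let $\phi$ stack the normalized Hermite products of degrees $3$ through $K$, one for each monomial, and put $e\coloneqq\empavg{\phi(w)}-\empavg{\phi(w^*)}$.
We use only that each feature is a nonzero multiple of its monomial plus terms of lower degree.
On $\mathcal W$, $e$ is therefore the image of $E$ under a fixed invertible linear map.
Define $\mathcal J\gamma\coloneqq R_1[\nabla(\gamma^\top\phi)(w_i)]_{i=1}^N$ and $G\coloneqq\mathcal J^*\mathcal J$; these are smooth near $\mathcal W$, on which $Q_1^\top Q_1=NI$.
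For $\mu>0$, the joint controller is \eqref{eq:physical} with
\begin{equation}\label{eq:joint}
 v\coloneqq-\mathcal J(G+\mu I)^{-1}e.
\end{equation}

\begin{cor}[Joint control; Theorem 8 of \cite{source}]\label{cor:joint}
Let $\bar w\in\mathcal Z$ and $G(\bar w)\succ gI$ with $g>0$, and put $\alpha\coloneqq g/(g+\mu)$.
Under \eqref{eq:joint}, solutions starting near $\bar w$ in $\mathcal W$ exist for all $t\ge0$, keep $G\succeq gI$, and converge to a point of $\mathcal Z$.
They satisfy \eqref{eq:local} and $\|e(t)\|\le\mathrm e^{-\alpha t}\|e(0)\|$.
\end{cor}
\begin{pf}
The derivation of \eqref{eq:split} needs only $v\perp\mathcal P_1$, which still holds.
By \eqref{eq:chain}, $\dot e=\mathcal J^*v=-G(G+\mu I)^{-1}e$.
Near $\bar w$, we have $G(G+\mu I)^{-1}\succeq aI$ for some $a>\alpha$, and $\|v\|\le b\|e\|$.
Apply Lemma~\ref{lem:decay} to the single error $y_0=e$, for which $c_0=1$.
\end{pf}

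\section{Distributed Moment Control}\label{sec:distributed}
We now recall the distributed implementation of \cite{source} and place its two estimation errors in front of the hierarchy.
We take $u^{(1)}=0$ until Remark~\ref{rem:centroid}.

\subsection{Distributed estimation}
Let $R\coloneqq\max\{K,2K-3\}$, and let $\theta$ be the vector of monomials of degrees $2$ through $R$.
Then $\nu\coloneqq\empavg{\theta(z)}$ lists the central moments of these orders.
With $\theta$ applied agent by agent and time scales $\varepsilon_z,\varepsilon_M>0$, the estimators are
\begin{equation}\label{eq:estimators}
 \varepsilon_z\dot{\hat z}=-L(\hat z-p),\quad
 \varepsilon_M\dot{\hat\theta}=L\hat\nu,\quad
 \hat\nu\coloneqq\theta(\hat z)-\hat\theta.
\end{equation}
Agent $i$ uses $\hat z_i$ in place of $z_i$ and $\hat\nu_i$ in place of $\nu$.

\begin{assum}\label{ass:distributed}
Communication takes place on a fixed connected undirected graph, and $\sum_i\hat z_i(0)=0$, $\sum_i\hat\theta_i(0)=0$.
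The eigenvalues of $C^*$ are positive and distinct.
Near $C^*$, the agents share one smooth eigendecomposition $C\mapsto(V,\Lambda)$, with value $(V^*,\Lambda^*)$ at $C^*$.
\end{assum}

\subsection{Distributed control implementation}
With $q=q_{m-2}$ and $h(x)\coloneqq E_m(x^{\otimes(m-1)})$, the projector formula gives
\begin{equation*}
 v_i^{(m)}=-k_m\Big(h(w_i)-\empavg{hq^\top}\empavg{qq^\top}^{-1}q(w_i)\Big),
\end{equation*}
where the averages are taken over $w$.
They involve only $S_1=0$ and $S_r=(\Lambda^{-1/2}V^\top)^{\otimes r}M_r$ with $2\le r\le R$.
Thus \eqref{eq:physical} is an explicit formula $u_i=F(z_i,\nu)$.
Under Assumption~\ref{ass:distributed} and regularity of $w^*$, $F$ is smooth near each $(z_i^*,\nu^*)$.
The distributed law is
\begin{equation}\label{eq:distributed}
 \dot p_i=F(\hat z_i,\hat\nu_i).
\end{equation}

\subsection{Local convergence of the closed-loop system}
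Define the estimation errors
\begin{equation*}
 \tilde z_i\coloneqq\hat z_i-z_i,\quad
 \tilde\theta_i\coloneqq\hat\theta_i-(\theta(z_i)-\nu),\quad
 \tilde\xi\coloneqq(\tilde z,\tilde\theta),
\end{equation*}
and the formation error $\mathcal E\coloneqq(\|\lambda-\lambda^*\|^2+\|E\|^2)^{1/2}$. Then
\begin{equation}\label{eq:output}
 \hat\nu_i-\nu=-\tilde\theta_i+\theta(z_i+\tilde z_i)-\theta(z_i).
\end{equation}
The next theorem contains \cite[Thm.~10]{source}, which concerns a fixed ratio $\varepsilon_z/\varepsilon_M\le1$.

\begin{thm}[Distributed local convergence]\label{thm:distributed}
Let Assumption~\ref{ass:distributed} hold, let $w^*$ be regular, let the gains be any positive numbers, and let
\begin{equation*}
 0<\alpha<\bar\alpha\coloneqq\min\{\alpha_*(w^*),2\lambda_{\min}(C^*)\}.
\end{equation*}
There are $\varepsilon_1,c>0$ and a neighborhood of $(p,\tilde\xi)=(p^*,0)$ such that, for all $\varepsilon_z,\varepsilon_M\in(0,\varepsilon_1]$, every solution of \eqref{eq:estimators}--\eqref{eq:distributed} starting there exists for all $t\ge0$ and satisfies
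\begin{equation}\label{eq:distributed-decay}
 \mathcal E(t)+\|\tilde\xi(t)\|\le c\,\mathrm e^{-\alpha t}\big(\mathcal E(0)+\|\tilde\xi(0)\|\big).
\end{equation}
Furthermore, $p(t)$ tends exponentially to a point of $\mathcal F_K$, and each $\hat\nu_i-\nu$ tends exponentially to zero.
\end{thm}
\begin{pf}
The sums of $\hat z_i$ and of $\hat\theta_i$ are conserved, so we take as state $(p,\tilde\xi)$, with $\tilde z$ and $\tilde\theta$ ranging over zero-mean arrays.
Fix $a\in(\alpha,\bar\alpha)$ and a ball $B$ around $(p^*,0)$, as in Lemma~\ref{lem:decay}, on which the system is smooth, $2\Lambda\succeq aI$, and $mk_m\mathcal H_m\succeq aI$.
Order the errors as
\begin{equation*}
 (y_0,\ldots,y_K)\coloneqq(\tilde z,\ \tilde\theta,\ \lambda-\lambda^*,\ E_3,\ldots,E_K).
\end{equation*}
Below, $O(\cdot)$ is uniform on $B$ and independent of $\varepsilon_z,\varepsilon_M$.

The velocity \eqref{eq:distributed} is smooth in $(p,\tilde\xi)$.
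By \eqref{eq:output}, at $\tilde\xi=0$ it equals the centralized field $u$, which is linear in $y_2,\ldots,y_K$ with bounded coefficients. Hence
\begin{equation}\label{eq:velocity}
 \dot p=u+O(\zeta_0+\zeta_1)=O(\zeta).
\end{equation}
In particular, $z_i$ and $\theta(z_i)-\nu$ change at rate $O(\zeta)$.
Along $u$, the shared frame does not turn, since $\dot C$ is diagonal in it and the eigenvalues are simple; so Theorem~\ref{thm:structure} gives the derivatives of $\lambda$ and $E_m$ along $u$.
From \eqref{eq:estimators}, \eqref{eq:output}, and \eqref{eq:velocity} we obtain
\begin{align*}
 \varepsilon_z\dot y_0&=-Ly_0+\varepsilon_zO(\zeta),\\
 \varepsilon_M\dot y_1&=-Ly_1+O(\zeta_0)+\varepsilon_MO(\zeta),\\
 \dot y_2&=-2\Lambda y_2+O(\zeta_0+\zeta_1),\\
 \dot y_m&=-mk_m\mathcal H_my_m+O(\zeta_0+\cdots+\zeta_{m-1}),\quad m\ge3.
\end{align*}
Pair row $j$ with $y_j/\zeta_j$, and multiply the first two rows by $a/\ell$.
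The result is \eqref{eq:rows} with
\begin{equation*}
 \tau_0=\frac{a\varepsilon_z}\ell,\quad
 \tau_1=\frac{a\varepsilon_M}\ell,\quad
 \varepsilon=\max\{\varepsilon_z,\varepsilon_M\},
\end{equation*}
all other $\tau_j$ equal to one, and $b$ independent of the time scales.
Enlarge $b$ so that $\|\dot p\|\le b\zeta$.
Lemma~\ref{lem:decay} then applies to $(x,\xi)=(p,\tilde\xi)$ whenever $\varepsilon\le\varepsilon_1\coloneqq\min\{\varepsilon_0,\ell/a\}$.
As $\zeta^2=\mathcal E^2+\|\tilde\xi\|^2$, it gives \eqref{eq:distributed-decay} and the exponential convergence of $p$ on the neighborhood \eqref{eq:start}.
The remaining claims follow from \eqref{eq:target} and \eqref{eq:output}.
\end{pf}

The theorem and its proof also cover $K=2$, with $E$, $v$, and $\alpha_*$ omitted.

\begin{cor}[Distributed joint control; Corollary 12 of \cite{source}]
Under Assumption~\ref{ass:distributed}, suppose that $G(w^*)\succ0$, and take $\mu>0$ and $R=2K-2$.
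Then the distributed form of \eqref{eq:joint} satisfies the conclusions of Theorem~\ref{thm:distributed} for some $\alpha>0$.
\end{cor}
\begin{pf}
The averages in \eqref{eq:joint} have degree at most $2K-2$, so the law again has the form $F(z_i,\nu)$ with $F$ smooth near the reference.
In the preceding proof, replace $E_3,\ldots,E_K$ by the single error $y_3=e$, whose norm is equivalent to $\|E\|$.
By the proof of Corollary~\ref{cor:joint}, its row is $\dot y_3=-G(G+\mu I)^{-1}y_3+O(\zeta_0+\zeta_1)$, and $G(G+\mu I)^{-1}\succeq aI$ near $w^*$ for small $a>0$.
\end{pf}

\begin{rem}[Prescribed centroid]\label{rem:centroid}
When absolute positions are available, \cite{source} adds $-k_c(p_i-\hat z_i-p_c^*)$ to \eqref{eq:distributed}.
This appends one level $y\coloneqq p_c-p_c^*$ with $\dot y=-k_cy+O(\zeta_0+\zeta_1)$.
The proof is otherwise unchanged, with $y$ included in $\mathcal E$ and $k_c$ in the minimum defining $\bar\alpha$.
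\end{rem}

\section{Conclusion}\label{sec:conclusion}
This paper derived the local convergence theorems of \cite{source} from the chain rule and one first-contact argument.
Once the estimation errors are listed ahead of the moment errors, the distributed closed loop is triangular up to terms proportional to the estimator time scales, and geometric envelopes control every level at once.

The results remain local, and they retain the regularity, graph, initialization, and principal-frame assumptions of the original.
Convergence from distant configurations and distributed control at repeated covariance eigenvalues are not addressed here.

\begin{thebibliography}{99}
\bibitem{source} J.~Chen and H.~Garcia de Marina, ``Distributed shaping of robot swarms through spatial moments of arbitrary order,'' arXiv:2611.19272, 2026.
\bibitem{belta} C.~Belta and V.~Kumar, ``Abstraction and control for groups of robots,'' \emph{IEEE Trans. Robot.}, vol.~20, no.~5, pp.~865--875, 2004.
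\bibitem{yang} P.~Yang, R.~A. Freeman, and K.~M. Lynch, ``Multi-agent coordination by decentralized estimation and control,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~11, pp.~2480--2496, 2008.
\bibitem{dispersion} J.~Chen \emph{et al.}, ``Dispersion formation control: From geometry to distribution,'' arXiv:2509.19784, 2025.
\bibitem{antonelli} G.~Antonelli, ``Stability analysis for prioritized closed-loop inverse kinematic algorithms for redundant robotic systems,'' \emph{IEEE Trans. Robot.}, vol.~25, no.~5, pp.~985--994, 2009.
\bibitem{anlee} S.~An and D.~Lee, ``Prioritized inverse kinematics: Nonsmoothness, trajectory existence, task convergence, stability,'' arXiv:1905.03416, 2019.
\bibitem{bellman} R.~Bellman, ``Vector Lyapunov functions,'' \emph{J. SIAM Control, Ser.~A}, vol.~1, no.~1, pp.~32--34, 1962.
\bibitem{jiang} Z.-P. Jiang, I.~M.~Y. Mareels, and Y.~Wang, ``A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems,'' \emph{Automatica}, vol.~32, no.~8, pp.~1211--1215, 1996.
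\bibitem{dashkovskiy} S.~N. Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth, ``Small gain theorems for large scale systems and construction of ISS Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol.~48, no.~6, pp.~4089--4118, 2010.
\bibitem{khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.
\bibitem{khalilkokotovic} H.~K. Khalil and P.~V. Kokotovi\'c, ``$D$-stability and multi-parameter singular perturbation,'' \emph{SIAM J. Control Optim.}, vol.~17, no.~1, pp.~56--65, 1979.
\bibitem{abed} E.~H. Abed, ``Strong $D$-stability,'' \emph{Syst. Control Lett.}, vol.~7, no.~3, pp.~207--212, 1986.
\bibitem{ren} Z.~Ren, L.~Wang, H.~Su, and G.~Shi, ``Distributed nonlinear equality-constrained optimization via feedback linearization and singular perturbation,'' arXiv:2607.25193, 2026.
\end{thebibliography}
\end{document}
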